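# EXACT TAIL EXPONENTS AND ENTROPY THRESHOLDS FOR EMPIRICAL PROCESSES OF POLYNOMIALLY ρ-MIXING SEQUENCES

Claude

*Autonomous unpublished manuscript*

**Abstract**

For strictly stationary sequences of uniform random variables with $\rho(n)=O(n^{-a})$, $a>0$, we bound the probabilities of polynomially large deviations of the empirical process by $\exp\{-(c+o(1))\log^2n\}$ and find the best constants $c$. A single sequence attains all of them along subsequences. This gives the optimal form of a lemma of Lu.

Under the same mixing rate, the empirical process indexed by a class of functions converges weakly if $\limsup_{\varepsilon\to0}\log N(\varepsilon)/\log^2(1/\varepsilon)$ is less than $2a/\log2$, where $N(\varepsilon)$ is the $L^2$ bracketing number. For uniformly bounded classes and $L^1$ brackets the threshold is $3a/(2\log2)$. Examples show that convergence can fail at both thresholds.

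Throughout, $\{\xi_n,\ n\in\mathbb Z\}$ is a strictly stationary sequence whose marginal law is uniform on $[0,1]$. Its coefficient $\rho(n)$ is the supremum of $|\operatorname{Corr}(F,G)|$ over square integrable functions $F$ of $(\xi_k)_{k\le0}$ and $G$ of $(\xi_k)_{k\ge n}$. We fix $a>0$ and consider the condition

$$\rho(n)\le C_0n^{-a}\qquad(n\ge1).\tag{1}$$

Logarithms are natural, and

$$\Lambda=\frac a{2\log2},\qquad S_n(f)=\sum_{i=1}^n\big(f(\xi_i)-Ef(\xi_0)\big),\qquad Y_n(f)=\frac{S_n(f)}{\sqrt n}.$$

The classical empirical process is $Y_n(t)=Y_n(1_{[0,t]})$. For a class $\mathscr G$ of square integrable Borel functions and $r=1,2$, let $N_r(\varepsilon)$ be the least number of brackets $\{f:l\le f\le u\}$ with $\|u-l\|_r\le\varepsilon$ which cover $\mathscr G$. Put

$$e_r(\mathscr G)=\limsup_{\varepsilon\to0}\frac{\log N_r(\varepsilon)}{\log^2(1/\varepsilon)}.$$

Weak convergence of $Y_n(t)$ under φ-mixing was studied in [1–3]. Lu [4] obtained it under (1) with $a>1/2$. His main step is a lemma: if $f$ is the indicator of an interval and $\tau=\operatorname{Var}f(\xi_0)<\varepsilon_0/\sqrt n$, then for large $n$

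$$P\{|Y_n(f)|\ge\varepsilon_0\}\le C(n^{-\theta_1}\tau+\tau^{1+\theta_2})\tag{2}$$

with some $\theta_1,\theta_2>0$. Shao's moment inequality [6] improves the right side to $C_A\tau n^{-A}$ for every $A$. Exponential inequalities, such as those of [9], require much faster mixing. As far as we know, the true order under (1) has not been determined. Theorem 1 determines it on the logarithmic scale. In particular, the right side of (2) can be replaced by $\tau\exp(-c\log^2n)$ if $c<a/(8\log2)$, and cannot if $c>a/(8\log2)$.

Shao and Yu [7] proved convergence of $Y_n(t)$ under $\sum\rho(2^n)<\infty$, and Ben Hariz [8] extended this to classes with polynomial bracketing numbers. Larger classes are treated in [10] under additional β-mixing assumptions, and in [11] under geometric strong mixing. Theorem 2 finds how large the class may be under Lu's polynomial condition alone. The bracketing numbers may grow faster than every power, up to an exact threshold which is far below Ossiander's condition [12] for independent variables.

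**Theorem 1.** *Call $(b,\gamma)$ admissible if $0<b<1$, $\gamma\ge0$ and $2b+\gamma>1$, and put*

$$Q=Q(b,\gamma)=\min\{b^2,\ 1-(2-2b-\gamma)_+^2\}.$$

(i) *Assume (1). Let $(b,\gamma)$ be admissible and $\lambda<\Lambda$. For all large $n$ and every Borel function $f:[0,1]\to[0,1]$ with $\tau=\operatorname{Var}f(\xi_0)\le n^{-\gamma}$,*

$$P\{|S_n(f)|\ge n^b\}\le\tau\exp(-\lambda Q\log^2n).$$

(ii) *There is a sequence $\{\xi_n\}$ with $\rho(n)\le n^{-a}$ for all $n$ which has the following property. For every admissible $(b,\gamma)$ and every $\lambda>\Lambda$, there are infinitely many $n$ for which some interval $I$ of length at most $n^{-\gamma}$ satisfies*

$$P\{|S_n(1_I)|\ge n^b\}\ge\exp(-\lambda Q\log^2n).$$

*Proof.* We use two known results.

(A) (Shao [6, Theorem 1.1].) Let $Z_j$ be centred variables, not necessarily stationary, whose ρ-mixing coefficients satisfy (1). For $r\ge2$ there is $C=C(r,a,C_0)$ such that

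$$E\max_{k\le n}|Z_1+\dots+Z_k|^r\le C\Big\{\big(n\max_jEZ_j^2\big)^{r/2}+n\max_jE|Z_j|^r\Big\}.$$

(B) (Csáki and Fischer; see [13, Theorem 6.1].) If countably many independent sequences are joined into one vector sequence, its coefficient $\rho(n)$ is the supremum of their coefficients $\rho(n)$.

Consider a strictly stationary sequence $\{Z_j\}$ such that, for some $\mu\ge1$,

$$EZ_j=0,\qquad|Z_j|\le1,\qquad EZ_j^2\le\sigma^2,\qquad\rho_Z(j)\le C_0(\mu j)^{-a}.\tag{3}$$

Let $q(w,x)$ be the probability that $|Z_{i+1}+\dots+Z_j|\ge x$ for some $0\le i<j\le w$. By (A),

$$q(w,x)\le C_r\,\frac{w\sigma^2}{x^2}\Big\{\Big(\frac{w\sigma^2}{x^2}\Big)^{r/2-1}+x^{2-r}\Big\}\qquad(r\ge2).\tag{4}$$

Repeated halving with a gap is applied to moments in [5, 6] and to Laplace transforms in [9]. We apply it to the number of pieces of a large deviation.

**Lemma 1.** *Assume (3). Let $w\ge1$ and $g\ge0$ be integers, let $K\ge2$ be even, and let $x\ge4K$. Call an interval $J\subset\{1,\dots,w\}$ steep if it has at most $2w/K$ sites and $|\sum_{j\in J}Z_j|\ge x/(2K)$. Let $p_k$ be the probability that there are $k$ disjoint steep intervals with at least $g$ sites between any two. Then*

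$$q(w,x)\le w\,q\Big(g,\frac x{4K}\Big)+p_{K/2},\qquad p_1\le K\,q\Big(\frac{4w}K,\frac x{2K}\Big).\tag{5}$$

*Moreover, there is $C=C(a,C_0)$ such that for integers $k\ge1$, $h\ge0$ with $g+h\ge1$,*

$$p_{2k+h}\le p_k\{p_k+C(\mu(g+h))^{-a}\}.\tag{6}$$

*Proof.* Suppose that $Z_{i+1}+\dots+Z_j\ge x$; the negative case is symmetric. Outside an event of probability $w\,q(g,x/(4K))$, every sum of at most $g$ consecutive terms in $[1,w]$ has modulus less than $x/(4K)$. Starting at $i+1$, add terms until their sum reaches $x/(2K)$, skip $g$ terms, and repeat. A completed interval and the terms skipped after it contribute less than $x/(2K)+1+x/(4K)\le x/K$. An unfinished interval contributes less than $x/(2K)$. Hence $K$ intervals are completed by time $j$, and at least half of them have at most $2w/K$ sites. This proves the first part of (5).

For the second part, $K$ windows of length at most $4w/K$ can be chosen so that each interval with at most $2w/K$ sites lies in one of them.

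To prove (6), let $T$ be the least $t$ such that $[1,t]$ contains $k$ steep intervals separated as required. Let $T'$ be the greatest $t$ such that $[t,w]$ does. Both are defined on an event of probability $p_k$. The event $\{T=t\}$ depends on $(Z_j)_{j\le t}$, and $\{T'=t\}$ depends on $(Z_j)_{j\ge t}$. If there are $2k+h$ separated steep intervals, then $T'-T>g+h$.

The set $\{(t,t'):t'-t\ge2\}$ is the disjoint union of the squares $D\times D'$, where $D,D'$ are dyadic intervals of a common length $2^l$, $D'$ is to the right of $D$, they are not adjacent, and their parents are adjacent. On such a square $2^l<t'-t<2^{l+2}$. Therefore

$$P\{T\in D,T'\in D'\}\le P\{T\in D\}P\{T'\in D'\}+\rho_Z(2^l)\sqrt{P\{T\in D\}P\{T'\in D'\}}.$$

Each $D$ is paired with at most two $D'$, and conversely. Summing, and using the Cauchy–Schwarz inequality for each $l$, we obtain

$$p_{2k+h}\le p_k^2+2p_k\sum_{l:\ 2^{l+2}>g+h}\rho_Z(2^l).$$

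This gives (6) and proves the lemma.

We now prove (i). Fix $\gamma$, and take $Z_j=f(\xi_j)-Ef(\xi_0)$, $\sigma^2=\tau$, $\mu=1$. Let $H(c,b)$ be the infimum of

$$\liminf_{n\to\infty}\frac{-\log(q(w_n,x_n)/\tau_n)}{\Lambda\log^2n}$$

over all sequences $w_n\le n^{c+o(1)}$, $x_n\ge n^{b-o(1)}$ and all functions $f=f_n$ with values in $[0,1]$ and variances $0<\tau_n\le n^{-\gamma}$. We must show that $H(1,b)\ge Q$. By (4) with $r=2$ we have $H\ge0$. Also $H(c,b)=\infty$ when $b>c$.

Fix a small $\eta>0$ and put $\delta=\eta^2$. Call $(c,b)$ *terminal* if $b>c$, or $b\le\eta$, or $2b+\gamma-c\le\eta$. For a nonterminal pair, apply Lemma 1 with $K$ a power of 2 in $[n^\delta,2n^\delta)$ and $g=\lceil n^{c-\eta}\rceil$. By (4) and (5), $p_1=O(n^{-A})$ for every $A$. Thus (6) gives $p_{2k}\le Cg^{-a}p_k$, and so

$$p_{K/2}\le p_1(Cg^{-a})^{\log_2K-1}=p_1\exp\{-(2\delta(c-\eta)+o(1))\Lambda\log^2n\}.$$

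It follows from (5) that

$$H(c,b)\ge\min\{H(c-\eta,b-\delta),\ H(c-\delta,b-\delta)+2\delta(c-\eta)\}.\tag{7}$$

Start at $(1,b)$ and move repeatedly to the pair which gives the minimum in (7). We reach a terminal pair after at most $1/\delta$ steps, of which at most $1/\eta$ are of the first kind. If its second coordinate exceeds its first, then $H(1,b)=\infty$ and we are done. Otherwise the whole path lies in the region $0<b\le c\le1$. On this region put

$$\Phi(c,b)=\min\{b^2,\ c^2-(2c-2b-\gamma)_+^2\}.$$

As a function of $c$, the second entry is at least $b^2$ on $[b,b+\gamma/2]$ and is concave afterwards. Hence $\Phi$ is nonincreasing in $c$. It is also Lipschitz in $b$ with constant 8. For steps of the two kinds we therefore have, respectively,

$$\Phi(c-\eta,b-\delta)\ge\Phi(c,b)-8\delta,\qquad\Phi(c-\delta,b-\delta)+2\delta(c-\eta)\ge\Phi(c,b)-2\delta\eta.$$

At the terminal pair $\Phi\le2\eta$ and $H\ge0$. Adding the losses gives $H(1,b)\ge\Phi(1,b)-12\eta=Q-12\eta$. Letting $\eta\to0$ proves (i).

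For (ii) we join independent finitely dependent sequences by means of (B), a method familiar from Bradley's counterexamples [13]. The pieces are supplied by the next lemma.

**Lemma 2.** *Let $\lambda>\Lambda$ and $a'=2\lambda\log2$. Let $m,K\ge1$ be integers, $\mu\ge3$ and $0<\tau<1$. Let $\Gamma\subset\{0,1\}^m$ be nonempty and invariant under permutations. For $m$ independent Bernoulli$(\tau)$ letters, let $\pi$ be the probability of $\Gamma$, and let $\tau_\Gamma$ be the mean of one letter given $\Gamma$. There is a strictly stationary zero-one sequence $\{X_t\}$ such that*

$$\rho_X(g)\le C_1(\mu g/m)^{-a}\quad(g\ge1),\qquad|EX_0-\tau|\le\frac\pi2|\tau_\Gamma-\tau|,\tag{8}$$

*where $C_1=C_1(a,\lambda)$, and such that the strings $(X_{im+1},\dots,X_{im+m})$, $0\le i\le K$, all belong to $\Gamma$ with probability at least*

$$\frac{\pi\mu^{-2a'}}{8(K+1)m}\exp\{-\lambda(\log^2(\mu K)-\log^2\mu)\}.\tag{9}$$

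*Proof.* For real $k\ge1$ put

$$V_k=\frac\pi2\,\mu^{-2a'}\exp\{-\lambda(\log^2(\mu k)-\log^2\mu)\},$$

and put $V_0=\pi/2$. Mark the sites of $\mathbb Z$ independently with probability $\omega=1/(2(K+1)m)$. Give each mark, independently, a type in $\{0,\dots,K\}$ with $P\{\text{type}\ge k\}=V_k$ for $1\le k\le K$. Let $v_k$ be the probability of type $k$, and note that $v_0\ge1/2$.

Attach to each mark, independently, an infinite word. For type 0 its letters are independent Bernoulli$(\tau)$. For type $k\ge1$ it begins with $k+1$ independent Bernoulli strings of length $m$, each conditioned on $\Gamma$, and continues with independent Bernoulli$(\tau)$ letters. The sequence $X$ is obtained by writing each word from its mark onwards, stopping just before the next mark.

This sequence is strictly stationary. The last mark at or before 0 has nonzero type with probability $V_1\le\pi/2$, which gives the bound on $EX_0$. With probability at least $\omega V_K/2$, site 1 carries a mark of type $K$ and the sites $2,\dots,(K+1)m$ carry no mark. This gives (9).

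It remains to bound $\rho_X(g)$. Let $F$ and $G$ be functions of $(X_t)_{t\le0}$ and $(X_t)_{t\ge g}$, with $EF^2=EG^2=1$. Let $\Omega_{d,k}$ be the event that the last mark at or before 0 is at $-d$ and has type $k$. For $d<(K+1)m$,

$$\omega v_k/2\le P(\Omega_{d,k})\le\omega v_k.$$

Let $k\ge1$ and $d=rm+s$, with $0\le r\le k$ and $0\le s<m$. Given $\Omega_{d,k}$, the law of $(X_t)_{t\le0}$ depends only on $(r,s)$, and the law of $(X_t)_{t\ge1}$ depends only on $(k-r,s)$. We may thus define nonnegative numbers by

$$F_{r,s}^2=E(F^2\mid\Omega_{d,k}),\qquad G_{k-r,s}^2=E(G^2\mid\Omega_{d,k}).$$

A conditioned string has density at most $1/\pi$ with respect to an unconditioned one. Hence

$$\pi F_{0,s}^2\le E(F^2\mid\Omega_{s,0}),\qquad\pi G_{0,s}^2\le E(G^2\mid\Omega_{s,0}).$$

Decomposing $EF^2$ and $EG^2$ over the disjoint events $\Omega_{d,k}$ now gives

$$\omega\sum_{r=0}^K\sum_sV_rF_{r,s}^2\le2,\qquad\omega\sum_{r=0}^K\sum_sV_rG_{r,s}^2\le2.\tag{10}$$

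Here the terms with $r=0$ come from $\Omega_{s,0}$. Those with $r\ge1$ come from $\bigcup_{k\ge r}\Omega_{rm+s,k}$ in the first sum, and from $\bigcup_{k\ge r}\Omega_{(k-r)m+s,k}$ in the second.

Let $B$ be the union of the $\Omega_{d,k}$ with $k\ge1$ and $d+g<(k+1)m$. On $B$ we have $k\ge k_*:=\lceil g/(2m)\rceil$. By the Cauchy–Schwarz inequality and (10),

$$E(|FG|1_B)\le\sum_{k=k_*}^K\omega v_k\sum_{r=0}^k\sum_sF_{r,s}G_{k-r,s}\le R:=2\sum_{k=k_*}^K\frac{v_k}{\min_{0\le r\le k}\sqrt{V_rV_{k-r}}}.$$

The case $F=G=1$ shows that $P(B)\le R$. Also $P(B)\le V_1\le1/2$.

On $B^c$, no conditioned string belonging to a mark at or before 0 is used at a site $t\ge g$. So $F$ and $G$ are independent given $B^c$. If they are centred, then

$$|E(FG1_{B^c})|=\frac{|E(F1_B)E(G1_B)|}{P(B^c)}\le2P(B).$$

Consequently $\rho_X(g)\le3R$.

The function $\log^2$ is concave on $[3,\infty)$. For $1\le r<k$ this yields

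$$\sqrt{V_rV_{k-r}}\ge V_{k/2}=2^{-a'/2}(\mu k)^{a'}V_k.$$

For $r=0$ or $r=k$,

$$\sqrt{V_0V_k}\ge\mu^{a'}e^{(\lambda/2)\log^2k}V_k\ge C^{-1}(\mu k)^{a'}V_k.$$

Finally, $v_K=V_K$, and $v_k/V_k\le2\lambda\log(\mu k)/k$ for $1\le k<K$. Since $a'>a$,

$$R\le C(\mu k_*)^{-a'}+C\sum_{k\ge k_*}\frac{\log(\mu k)}k(\mu k)^{-a'}\le C(\mu k_*)^{-a}.$$

All these constants depend only on $a$ and $\lambda$. This gives (8) and proves the lemma.

We now prove (ii). Fix $\lambda>\Lambda$ and an admissible pair with $\gamma>0$. Let $N\to\infty$ through the integers. Apply Lemma 2 with $\tau=N^{-\gamma}$ and $\mu=m\max(3,C_1^{1/a})$, so that $\rho_X(g)\le g^{-a}$. Write $p=EX_0$ and $T_n=\sum_{t=1}^n(X_t-p)$. The other parameters depend on which term gives the minimum in $Q$.

If $Q=b^2$, take $m=1$, $\Gamma=\{1\}$ and $K=\lceil N^b\rceil$. Then $p\le2\tau$. By (9),

$$P\{T_{K+1}\ge K/2\}\ge\exp\{-(\lambda b^2+o(1))\log^2N\}.$$

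The variable $T_N-T_{K+1}$ has the law of $T_{N-K-1}$. Hence, for $n=N$ or $n=N-K-1$, the event $|T_n|\ge K/4$ has at least half this probability.

If $Q<b^2$, then $b+\gamma<1$, and $s=2b+\gamma-1$ satisfies $0<s<b$ and $Q=1-(1-s)^2$. Take

$$m=\lceil N^{1-s}\rceil,\qquad K=\lceil N^s\rceil,\qquad n=(K+1)m.$$

Let $\Gamma$ consist of the strings whose sum lies between $m\tau+\sqrt{m\tau}$ and $m\tau+2\sqrt{m\tau}$. Since $\tau\to0$ and $m\tau\to\infty$, the central limit theorem gives $1/10\le\pi\le1/2$ for large $N$. By (8), $m|p-\tau|\le\sqrt{m\tau}/2$. On the event in (9) we therefore have $T_n\ge K\sqrt{m\tau}/2\ge N^b/2$.

In both cases $n\sim N$, $0<p\le2N^{-\gamma}$, and

$$P\{|T_n|\ge N^b/4\}\ge\exp\{-(\lambda Q+o(1))\log^2N\}.$$

Let $(b_j,\gamma_j)$, $j\ge1$, list every rational admissible pair with $\gamma>0$ infinitely often. Apply the above with slightly larger values of $b_j$ and $\gamma_j$, and with $\lambda$ close to $\Lambda$. We obtain independent sequences $X^{(j)}$, with coefficients at most $g^{-a}$ and means $p^{(j)}$, and integers $1=n_0<n_1<\cdots$, such that

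$$p^{(j)}\le\min(n_j^{-\gamma_j},\,2^{-j}/n_{j-1}),$$

$$P\{|T^{(j)}_{n_j}|\ge n_j^{b_j}+1\}\ge2\exp\{-(\Lambda Q(b_j,\gamma_j)+1/j)\log^2n_j\}.$$

Let $\kappa_t$ be the largest $j$ with $X_t^{(j)}=1$, or 0 if there is none. It is finite almost surely. Divide $[0,1]$ into consecutive intervals $I_j$, $j\ge0$, of lengths $P\{\kappa_0=j\}$. Using a further i.i.d. sequence, choose $\xi_t$ uniformly in $I_{\kappa_t}$. Then $\{\xi_t\}$ is strictly stationary with uniform marginals, and $\rho(n)\le n^{-a}$ by (B).

Since $n_j\sum_{l>j}p^{(l)}\le1/2$, we have $0\le n_j(p^{(j)}-|I_j|)\le1/2$. With probability at least $1/2$, independently of $X^{(j)}$, all the sequences $X^{(l)}$ with $l>j$ vanish on $[1,n_j]$. In that event $1_{I_j}(\xi_t)=X^{(j)}_t$ on $[1,n_j]$. Thus

$$P\{|S_{n_j}(1_{I_j})|\ge n_j^{b_j}\}\ge\exp\{-(\Lambda Q(b_j,\gamma_j)+1/j)\log^2n_j\}.$$

Every admissible pair can be approached from above in both coordinates by listed pairs, and $Q$ is continuous and positive. This completes the proof of Theorem 1.

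**Remark.** Since $Q(1/2,1/2)=1/4$, the assertion about (2) follows by letting $(b,\gamma)$ approach $(1/2,1/2)$, from below in (i) and from above in (ii).

The example also satisfies Lu's hypothesis that the covariance series converge absolutely, because this is automatic for $a>1/2$. Indeed, let $f,f'$ be bounded and centred. With suitable signs, (A) gives

$$\sum_{n\le k<2n}|Ef(\xi_0)f'(\xi_k)|=E\Big(f(\xi_0)\sum_{n\le k<2n}\pm f'(\xi_k)\Big)\le Cn^{1/2-a},$$

which is summable over dyadic $n$.

For the Kolmogorov statistic, take $\gamma=0$ and use $\sup_t|Y_n(t)|\le\max_{i\le n}|Y_n(i/n)|+n^{-1/2}$. Under (1), for $0<\beta<1/2$,

$$P\Big\{\sup_t|Y_n(t)|\ge n^\beta\Big\}\le\exp\Big\{-\Big(\Lambda\min\{4\beta(1-\beta),(\tfrac12+\beta)^2\}+o(1)\Big)\log^2n\Big\},$$

and the sequence in (ii) gives equality along a subsequence. The exponent changes form at $\beta=1/10$. Below this value the extremal deviation in our example is a small drift through the whole sample. Above it, it is a single run of observations in one interval.

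**Theorem 2.** *Assume (1), and let $\mathscr G$ be a class of square integrable Borel functions. Then $Y_n$ converges weakly in $\ell^\infty(\mathscr G)$ to a tight centred Gaussian process if either*

(i) *$e_2(\mathscr G)<4\Lambda=2a/\log2$, or*

(ii) *$\mathscr G$ is uniformly bounded and $e_1(\mathscr G)<3\Lambda=3a/(2\log2)$.*

*Equality cannot be allowed in either condition. There are a countable uniformly bounded class with $e_2=4\Lambda$ and a countable class of indicators with $e_1=3\Lambda$, each with a sequence satisfying $\rho(n)\le n^{-a}$, for which $\sup_{f\in\mathscr G}|Y_n(f)|\to\infty$ in probability along a subsequence.*

*Proof.* We first need a substitute for Bernstein's inequality which is uniform in the sample size.

**Lemma 3.** *For each $\lambda<\Lambda$ there is $U_0=U_0(a,C_0,\lambda)$ with the following property. Suppose that (3) holds, and that $U\ge U_0$, $\mu\le U^2$, $x\ge U$ and $x^2\ge Uw\sigma^2$. Then*

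$$q(w,x)\le\exp\{-\lambda(\log^2(\mu U)-\log^2\mu)\}.$$

*Proof.* Fix a small $\eta>0$. Apply Lemma 1 with $g=0$ and $K=2\lceil U^{1-\eta}\rceil$, so that $q(w,x)\le p_{K/2}$. By (4) and (5), $p_1\le U^{-3a}$ for large $U$. For $k\le U$ we thus have $p_k\le(\mu k)^{-a}$, and (6) gives

$$p_{2k+\lceil\eta k\rceil}\le C_\eta(\mu k)^{-a}p_k.$$

Put $k_0=\lceil1/\eta\rceil$ and $k_{i+1}=2k_i+\lceil\eta k_i\rceil$. Then $2^i\le k_i\le k_0(2+2\eta)^i$. Hence $k_s\le K/2$ for some integer

$$s=\frac{(1-\eta)\log U}{\log(2+2\eta)}+O(1).$$

It follows that $p_{K/2}\le C_\eta^s\mu^{-as}2^{-as(s-1)/2}$. With $\zeta=(1-\eta)\log2/\log(2+2\eta)$, this gives

$$-\log p_{K/2}\ge\Lambda(2\zeta\log\mu\log U+\zeta^2\log^2U)-O(\log U).$$

Since $\zeta\to1$ as $\eta\to0$, the lemma follows.

By Ibragimov's theorem [5], $\sum\rho(2^n)<\infty$ implies that $Y_n(f)$ has a centred normal limit, possibly degenerate, for every $f\in L^2$. So the finite-dimensional distributions converge.

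For each $k$, take a minimal cover of $\mathscr G$ by brackets of size $2^{-k}$, in $L^2$ for (i) and in $L^1$ for (ii). Assign each $f$ to a bracket containing it, with lower end $l_kf$ and width $\Delta_kf$. By [15, Theorems 1.5.4 and 1.5.6], it suffices to show that for some constant $C$,

$$\lim_{k_0\to\infty}\limsup_{n\to\infty}P^*\Big\{\sup_{f\in\mathscr G}|Y_n(f-l_{k_0}f)|>C/k_0\Big\}=0.\tag{11}$$

We use the idea of Ossiander's adaptive truncation [12]. The usual passage to nested partitions is not available, since it would raise the entropy at level $k$ from order $k^2$ to order $k^3$. Even counting all pairs $(l_kf,l_{k+1}f)$ would double the constant. We avoid this with the sparse spanners of [14].

Consider the graph with edges $\{l_kf,l_{k+1}f\}$, $f\in\mathscr G$, and let $v$ be its number of vertices. Fix an even integer $L$. Go through the edges in some order, and keep an edge unless its ends are already joined by a path of fewer than $L$ kept edges. The kept graph has no cycle of length at most $L$. It has at most $v^{1+2/L}+v$ edges, since otherwise it would contain a subgraph of minimum degree greater than $v^{2/L}+1$, and hence such a cycle.

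Let $\mathscr H_k$ consist of 0, the widths $\Delta_kf$, and the differences, with both signs, along the kept edges. Each member has norm at most $2^{1-k}$. For every $f$ we can write

$$\Delta_kf=h_{k,0},\qquad l_{k+1}f-l_kf=h_{k,1}+\dots+h_{k,L},\qquad h_{k,r}\in\mathscr H_k.$$

If $L$ is chosen large enough, then for all large $k$

$$\log\#\mathscr H_k\le c\,(k\log2)^2,\tag{12}$$

where $c<4\Lambda$ in case (i) and $c<3\Lambda$ in case (ii).

*Case* (i). Put $u_k=\sqrt n\,k^24^{-k}$. For $h\in\mathscr H_k$ define

$$h'=h1_{\{|h|\le u_k\}},\qquad h''=u_k1_{\{|h|>u_k\}}.$$

Both functions are bounded by $u_k$ and have $L^2$ norm at most $2^{1-k}$. Centre them, divide by $2u_k$, and apply Lemma 3 with

$$w=n,\qquad\mu=1,\qquad n\sigma^2=\frac{4^k}{k^4},\qquad x=\frac{4^k}{2k^4},\qquad U=\frac{4^k}{4k^4}.$$

Each of the events $|Y_n(h')|\ge k^{-2}$ and $|Y_n(h'')|\ge k^{-2}$ has probability at most $\exp\{-(4\lambda+o(1))(k\log2)^2\}$ as $k\to\infty$, uniformly in $n$. Choose $\lambda<\Lambda$ with $4\lambda>c$. By (12), outside an event whose probability tends to 0 as $k_0\to\infty$, uniformly in $n$,

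$$|Y_n(h')|\le k^{-2},\qquad|Y_n(h'')|\le k^{-2}\qquad(k\ge k_0,\ h\in\mathscr H_k).\tag{13}$$

We also have

$$\sqrt n\,Eh''\le\sqrt n\,E\big(|h|1_{\{|h|>u_k\}}\big)\le4k^{-2}.\tag{14}$$

Put

$$R=f-l_{k_0}f-\sum_{k\ge k_0}\sum_{r=1}^Lh'_{k,r}.$$

The series converges uniformly. At a given point, let $k\ge k_0$ be the first level at which $|h_{k,r}|>u_k$ for some $0\le r\le L$. If there is no such level, then $l_kf\to f$ at that point and $R=0$. Otherwise

$$|R|\le|f-l_kf|+L\sum_{j\ge k}u_j.$$

Here $|f-l_kf|\le(L+1)u_{k-1}$ if $k>k_0$, while $|f-l_{k_0}f|\le\Delta_{k_0}f$. Thus, at every point,

$$|R|\le\Delta_{k_0}f\,1_{\{\Delta_{k_0}f>u_{k_0}\}}+C\sum_{k\ge k_0}\sum_{r=0}^Lh''_{k,r}.$$

The widths at level $k_0$ are finitely many and square integrable. So, with probability tending to 1 as $n\to\infty$, the first term vanishes at $\xi_1,\dots,\xi_n$ for all $f$. Now use

$$|Y_n(R)|\le n^{-1/2}\sum_{i\le n}|R(\xi_i)|+\sqrt n\,E|R|.$$

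Together with (13) and (14), this gives $|Y_n(f-l_{k_0}f)|\le C\sum_{k\ge k_0}k^{-2}$ for all $f$, which proves (11).

*Case* (ii). We may assume that the functions and the brackets take values in $[0,1]$. Then $|h|\le1$ for $h\in\mathscr H_k$. Choose $\lambda<\Lambda$ and $0<\eta<1/10$ such that $\lambda((2-5\eta)^2-1)>c$. Let $k_1$ be the least integer with $2^{k_1}\ge\sqrt n\log n$.

For $k_0\le k\le k_1$, call the sets $(i2^k,(i+1)2^k]\cap[1,n]$ the *$k$-cells*. A $k$-cell is *heavy* for $h\in\mathscr H_k$ if the sum of $|h(\xi_t)|$ over it exceeds $n^\eta$. By (A), every moment of this sum is bounded uniformly in $k$ and $h$. So a given cell is heavy with probability at most $n^{-3}$ when $n$ is large. Put $h^*(t)=0$ if the $k$-cell of $t$ is heavy for $h$, and $h^*(t)=h(\xi_t)$ otherwise. Let $\nu(h)$ be the number of heavy cells.

Treat the odd and the even complete cells separately. Functions of either family have mixing coefficients at most $C_0(2^kj)^{-a}$. We apply Lemma 3 with $\mu=2^k$ and $U=2^{(1-5\eta)k}$, noting that $U\le n^{1/2-2\eta}$ for large $n$.

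First take the centred cell sums of $h^*$, divided by $2n^\eta$, with $x=n^{1/2-\eta}/(2k^2)$. Here $x\ge U$, and $x^2/(w\sigma^2)\ge2^k/(Ck^4)\ge U$ if $k_0$ is large. Next take the centred indicators of heaviness, with $x=n^{1/2-2\eta}$. Here $w\sigma^2\le1$.

The truncation changes the total mean by at most 1. The incomplete cell contributes at most $n^\eta+2$ to the centred sum and at most 1 to $\nu(h)$. Hence, for large $n$,

$$\Big|\sum_{t\le n}h^*(t)-nEh\Big|\le3\sqrt n\,k^{-2},\qquad\nu(h)\le3n^{1/2-2\eta},\tag{15}$$

except with probability $4\exp\{-\lambda((2-5\eta)^2-1)(k\log2)^2\}$. By (12), the bounds (15) hold for all $k_0\le k\le k_1$ and $h\in\mathscr H_k$, outside an event whose probability tends to 0 as $k_0\to\infty$. Assume that they hold, and put

$$R(t)=(f-l_{k_0}f)(\xi_t)-\sum_{k=k_0}^{k_1-1}\sum_{r=1}^Lh^*_{k,r}(t).$$

Call a $k$-cell *bad* if it is heavy for one of $h_{k,0},\dots,h_{k,L}$. If $t$ lies in no bad cell, then $0\le R(t)\le h^*_{k_1,0}(t)$. By (15), these sites contribute at most $n2^{-k_1}+3\sqrt n\,k_1^{-2}=o(\sqrt n)$ to $\sum_t|R(t)|$.

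Otherwise, let $k$ be the first level at which the cell of $t$ is bad. We have $k>k_0$ once $n^\eta\ge2^{k_0}$. Bounding $f-l_kf$ through level $k-1$, as in case (i), we get

$$|R(t)|\le\sum_{j=k-1}^{k_1}\sum_{r=0}^L|h^*_{j,r}(t)|.$$

A $k$-cell consists of at most two $(k-1)$-cells, and lies in a single $j$-cell for each $j\ge k$. So the sum of the right side over a $k$-cell is at most $Cn^\eta\log n$. There are at most $Cn^{1/2-2\eta}\log n$ bad cells in all. Therefore $\sum_t|R(t)|=o(\sqrt n)$, uniformly in $f$. Since also $0\le nE(f-l_{k_1}f)\le n2^{-k_1}=o(\sqrt n)$, the first bound in (15) gives (11).

It remains to construct the examples. Fix $j\ge1$, put $\lambda=\Lambda+1/j$, and let $\ell\ge1$ and $K\ge2$ be integers. Apply Lemma 2 with

$$m=1,\qquad\tau=1/4,\qquad\Gamma=\{1\},\qquad\mu=C_2\ell,$$

where $C_2=C_2(a,j)\ge3$ will be chosen below. Let $\mathbf X$ be a vector of $M$ independent copies of this sequence, where $M$ is $j$ divided by (9), rounded up. With probability at least $1-e^{-j}$, one of the copies equals 1 at all the times $1,\dots,K+1$. Moreover,

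$$\log M=(\Lambda+1/j)(\log^2(\ell K)-\log^2\ell)+O_j(\log(\ell K)).\tag{16}$$

We slow $\mathbf X$ down by the factor $\ell$. Select the sites of $\mathbb Z$ with probability $1/\ell$, independently of each other and of $\mathbf X$. Number the selected sites in order, giving the number 1 to the first one after 0. Put $\mathbf W_t=\mathbf X_i$ if $t$ is the selected site number $i$, and $\mathbf W_t=0$ if $t$ is not selected. The sequence $\mathbf W$ is strictly stationary, $P\{\mathbf W_0\ne0\}\le1/\ell$, and each coordinate has mean at most $1/(2\ell)$.

Let $F$ and $G$ be functions of $(\mathbf W_t)_{t\le0}$ and $(\mathbf W_t)_{t\ge g}$, and condition on the selected sites. The conditional mean and variance of $F$ depend only on the selections up to 0. By the stationarity of $\mathbf X$, those of $G$ depend only on the selections from $g$ on. These two groups of selections, and the number $J$ of selected sites in $[1,g-1]$, are independent. Hence, by (B) and (8),

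$$\rho_{\mathbf W}(g)\le E\rho_{\mathbf X}(J+1)\le C_1(C_2\ell)^{-a}E(J+1)^{-a}.$$

For an integer $h\ge a$, the binomial formula gives

$$E(J+1)^{-h}\le h!\,E\frac1{(J+1)\cdots(J+h)}\le h!\,(\ell/g)^h.$$

By Jensen's inequality, $E(J+1)^{-a}\le C(\ell/g)^a$. We can therefore choose $C_2$ so that $\rho_{\mathbf W}(g)\le g^{-a}$.

Take independent sequences $\mathbf W^{(j)}$ of this kind, with parameters $\ell_j,K_j,M_j$, and adjoin an independent i.i.d. uniform sequence. The joint state at time $t$ has an atomless law on a Polish space, so an isomorphism modulo null sets carries it to a uniform variable $\xi_t$. By (B), $\rho(n)\le n^{-a}$. The coordinates of $\mathbf W_t^{(j)}$ are almost surely of the form $1_{A_{j,i}}(\xi_t)$, $i\le M_j$, for Borel sets $A_{j,i}$.

For the first example take

$$\ell_j=1,\qquad K_j=n_j-1,\qquad\varepsilon_j=j/\sqrt{n_j},\qquad\mathscr G=\{\varepsilon_j1_{A_{j,i}}\}.$$

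With probability at least $1-e^{-j}$, we have $\sup_{f}Y_{n_j}(f)\ge j/2$. If $n_j$ increases fast enough, then $\varepsilon_j\downarrow0$, and (16) gives

$$\log(1+M_1+\dots+M_j)\le(4\Lambda+o(1))\log^2(1/\varepsilon_j).$$

For the second example take

$$K_j=2j^2\ell_j,\qquad n_j=j^2\ell_j^2,\qquad\varepsilon_j=2/\ell_j,\qquad\mathscr G=\{1_{A_{j,i}}\}.$$

With probability tending to 1, the number of sites of $[1,n_j]$ selected at stage $j$ lies between $3j^2\ell_j/4$ and $K_j$, and one coordinate equals 1 at all of them. Then $\sup_{f}Y_{n_j}(f)\ge j/4$. If $\ell_j$ increases fast enough, the union of all the sets of stages $j,j+1,\dots$ has measure at most $\varepsilon_j$, and (16) gives

$$\log(1+M_1+\dots+M_j)\le(3\Lambda+o(1))\log^2(1/\varepsilon_j).$$

In both examples, all functions of the stages after $j$ lie in one bracket of size at most $\varepsilon_{j+1}$, in $L^2$ for the first and in $L^1$ for the second. For $\varepsilon_{j+1}\le\varepsilon<\varepsilon_j$, the bracketing number is therefore at most $1+M_1+\dots+M_j$. This gives $e_2(\mathscr G)\le4\Lambda$ and $e_1(\mathscr G)\le3\Lambda$, respectively. Since the suprema diverge in probability along $n_j$, the first part of the theorem forces equality in both. Theorem 2 is proved.
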